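\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Convergence Proof of the Stochastic Subgradient Method for the Global Placement Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Global placement of very large-scale integration (VLSI) circuits can be modeled as the minimization of a nonconvex piecewise-affine function. The main theorem of Yue, Dai, and Yu states that their stochastic subgradient method for this model approaches the Clarke-stationary set almost surely. This paper gives a short elementary proof. Among the cluster points of least objective value, we select one that lies in the fewest affine pieces, and we show that the iterates cannot keep leaving a small ball around it. The argument requires no descent estimate, differential inclusion, or Sard-type property, and probability enters only through the convergence of one martingale. It also gives more than the original statement: the whole sequence converges to a single stationary point, the boundary penalty need not be large, and the objective may be any coercive piecewise-affine function.
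\end{abstract}

\section{Introduction}\label{sec1}

Placement assigns positions to the cells of a VLSI circuit so that the wires are short and the cells do not overlap. Yue, Dai, and Yu~\cite{ydy} keep the nonsmooth wirelength as it is, replace the constraints by rectified linear penalties, and minimize the resulting function $f$ by a stochastic subgradient method. Their main theorem~\cite[Theorem~4]{ydy} asserts that, for square-summable but nonsummable stepsizes and a sufficiently large boundary penalty, the distance from the iterates to the Clarke-stationary set of $f$ tends to zero almost surely. The difficulty is that a subgradient step may increase $f$, however short the step is.

Known proofs of such results follow three approaches. The first passes to continuous time~\cite{bhs,ddkl,bp}. One shows that the interpolated iterates track a differential inclusion, obtains descent along its solutions from a chain rule, and returns to the iterates through a non-escape argument at a noncritical level. Once the iterates are known to be bounded, the conclusion of~\cite{ydy} follows in this way from the theorem of Davis, Drusvyatskiy, Kakade, and Lee~\cite{ddkl}; Traor\'e~\cite{traore} recently treated piecewise smooth functions without stratifications. The second approach, developed by Nurminskii~\cite{nurminskii} and by Ermoliev and Norkin~\cite{en}, stays in discrete time. It establishes a decrease of $f$ before the iterates leave a small ball around a nonstationary cluster point, and then uses the fact that the critical values contain no interval. The third approach follows the iterates along the faces, or strata, on which $f$ is smooth. The argument in~\cite{ydy} is of this kind, with four cases for the way in which affine pieces meet. So are the proofs by Lai and Song~\cite{ls} and by Chzhen and Schechtman~\cite{cs} that bounded deterministic subgradient sequences of semialgebraic functions converge for stepsizes of order $1/k$. Convergence to a single point is a stronger property, which can fail even for Whitney stratifiable functions~\cite{rz}.

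All three approaches prove that $f$ decreases over suitable stretches of the iteration and then combine these local estimates. In this paper, we show that both tasks can be omitted when $f$ is piecewise affine. We choose a cluster point $p$ that minimizes first the value of $f$ and then the number of active pieces. If the iterates kept leaving a small ball around $p$, their exit points would accumulate at a point $q$ with the same value and the same active pieces. The vector $q-p$ would then be orthogonal to every subgradient in the ball, so the iterates could not have traveled from $p$ to $q$.

The closest earlier work is that of the second approach, from which we take the use of first exit times and of cluster points of least value~\cite{nurminskii,en}. The identity \eqref{eq:exact} below is Norkin's first-order expansion~\cite{norkin}, whose remainder vanishes for piecewise-affine functions. Subtracting the tail of the noise series is a standard device; see, for example,~\cite[Lemma~4.1]{rusz}. Our contribution is the second minimization, over active pieces, together with the orthogonality argument that it permits. We have not found this argument, or the resulting convergence to a single point for general stepsizes, in the literature.

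Section~\ref{sec2} recalls the model and records three elementary properties of its subdifferential. Section~\ref{sec3} describes the iteration and the statement to be proved. Section~\ref{sec4} contains the proof, and Section~\ref{sec5} concludes.

\section{The placement problem and its penalty model}\label{sec2}

\subsection{The rectified linear penalty model}

Consider $n$ rectangular cells with widths $w_i>0$, heights $h_i>0$, and centers $(x_i,y_i)$, to be placed in $[0,W]\times[0,H]$. Let $E$ be the family of nets, each of which is a set of cells, and write $z=(x_1,y_1,\ldots,x_n,y_n)$. The objective of~\cite{ydy} is
\begin{equation}\label{eq:model}
f(z)=f_0(z)+f_b(z),
\end{equation}
where $f_0$ collects the wirelength and the overlap penalty, and $f_b$ is the boundary penalty:
\begin{align*}
f_0(z)&=\sum_{e\in E}\Bigl(\max_{i,j\in e}|x_i-x_j|+\max_{i,j\in e}|y_i-y_j|\Bigr)\\
&\qquad+\sum_{i<j}\gamma_{ij}\ReLU\Bigl(1-\max\Bigl\{\frac{2|x_i-x_j|}{w_i+w_j},\frac{2|y_i-y_j|}{h_i+h_j}\Bigr\}\Bigr),\\
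f_b(z)&=\sum_{i=1}^n\gamma_i\Bigl[\ReLU\bigl(\tfrac{w_i}{2}-x_i\bigr)+\ReLU\bigl(x_i-W+\tfrac{w_i}{2}\bigr)\\
&\qquad\qquad+\ReLU\bigl(\tfrac{h_i}{2}-y_i\bigr)+\ReLU\bigl(y_i-H+\tfrac{h_i}{2}\bigr)\Bigr].
\end{align*}
Here $\ReLU(t)=\max\{t,0\}$, and the penalty parameters $\gamma_i$ and $\gamma_{ij}$ are positive. Since $f\ge f_b$, the objective is \emph{coercive}: $f(z)\to\infty$ as $\|z\|\to\infty$.

\subsection{Piecewise-affine structure}

\begin{definition}
A function $f:\R^d\to\R$ is \emph{piecewise affine} if $\R^d$ is the union of finitely many closed convex polyhedra $P_1,\ldots,P_N$ with nonempty interiors such that $f(z)=\langle a_i,z\rangle+b_i$ on $P_i$. The set of \emph{active pieces} at $z$ is $I(z)=\{i: z\in P_i\}$.
\end{definition}

Such a function is Lipschitz with constant $G:=\max_i\|a_i\|$. Linear combinations and maxima of two piecewise-affine functions are piecewise affine: intersect their pieces, cut each intersection according to which function is larger, and discard the polyhedra with empty interior. The remaining ones still cover $\R^d$, because their union is closed and dense. Hence \eqref{eq:model} is piecewise affine, with $d=2n$. This and coercivity are the only properties of the model that the proof uses.

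\begin{definition}[Clarke subdifferential~\cite{clarke}]
The set $\partial f(z)$ is the convex hull of all limits of gradients $\nabla f(z')$, as $z'$ tends to $z$ through points of differentiability. The \emph{Clarke-stationary set} is $S=\{z:0\in\partial f(z)\}$.
\end{definition}

The following facts are standard (see, e.g.,~\cite{scholtes}), and we include their proof.

\begin{lemma}\label{lem:pa}
Let $f$ be piecewise affine and let $p\in\R^d$.
\begin{enumerate}
\item[(i)] $\partial f(p)=\conv\{a_i:i\in I(p)\}$.
\item[(ii)] For all $z$ near $p$, we have $I(z)\subset I(p)$, and hence $\partial f(z)\subset\partial f(p)$.
\item[(iii)] If $I(q)\subset I(p)$, then
\begin{equation}\label{eq:exact}
\langle v,q-p\rangle=f(q)-f(p)\qquad\text{for all } v\in\partial f(q).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The union of the pieces that miss $p$ is closed, so $I(z)\subset I(p)$ for $z$ near $p$. If $f$ is differentiable at $z\in P_i$, then $\nabla f(z)=a_i$, since the directions from $z$ into $P_i$ span $\R^d$. Thus every limit of gradients at $p$ is some $a_i$ with $i\in I(p)$. Each such $a_i$ occurs, because $p$ is a limit of interior points of $P_i$. This proves (i) and (ii). In (iii), for each $i\in I(q)$ both $p$ and $q$ lie in $P_i$, so \eqref{eq:exact} holds for $v=a_i$. It extends to convex combinations.
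\end{proof}

\section{The stochastic iteration}\label{sec3}

In~\cite[Section~4]{ydy}, the random batch splitting method (RBSM) is analyzed as the iteration
\[
z_{k+1}=z_k-\alpha_k\hat g_k,\qquad \hat g_k=\tilde g_k+\epsilon_k\|\tilde g_k\|\eta_k .
\]
Here $\tilde g_k$ is an importance-weighted mini-batch subgradient, $\eta_k$ is an independent standard Gaussian vector, and $\{\epsilon_k\}$ is a bounded positive sequence. The stepsizes are deterministic and satisfy
\begin{equation}\label{eq:steps}
\alpha_k>0,\qquad \sum_{k}\alpha_k=\infty,\qquad \sum_{k}\alpha_k^2<\infty .
\end{equation}
Let $\mathcal F_k$ be the $\sigma$-field generated by $z_0$ and the random choices made before step $k$. As in~\cite{ydy}, the estimator is assumed to be conditionally unbiased, meaning that $g_k:=\E[\tilde g_k\mid\mathcal F_k]\in\partial f(z_k)$. It is also bounded, since there are finitely many batches and each term of $f$ has bounded subgradients. Collecting the sampling error and the Gaussian perturbation in the $\mathcal F_{k+1}$-measurable vector $\xi_k=\hat g_k-g_k$, we obtain
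\begin{equation}\label{eq:sgd}
z_{k+1}=z_k-\alpha_k(g_k+\xi_k),\qquad g_k\in\partial f(z_k),\qquad
\E[\xi_k\mid\mathcal F_k]=0,\qquad \E\|\xi_k\|^2\le\sigma^2
\end{equation}
for some constant $\sigma$.

Theorem~4 of~\cite{ydy} states that $\dist(z_k,S)\to0$ almost surely for the objective \eqref{eq:model}, under \eqref{eq:steps} and the additional condition $\mu>L$, where $\mu=\min_i\gamma_i$ and $L$ bounds the subgradients of $f_0$. We prove it for every iteration of the form \eqref{eq:sgd}, without this additional condition.

\begin{remark}
The implementation of RBSM also adapts the penalty parameters, adds a mean-field term, splits each update in two, and runs a finite cosine schedule. These features are not part of the iteration analyzed in~\cite[Section~4]{ydy}, and we make no claim about them.
\end{remark}

\begin{remark}
At a kink, subgradients computed term by term need not add up to an element of $\partial f$. The unbiasedness assumption excludes this. If $z_0$ has a density, the issue does not arise at all: given $z_k$ and $\tilde g_k$, the next iterate either equals $z_k$ or is a nondegenerate Gaussian vector, so by induction the iterates almost surely avoid the null set on which some term has a kink. Related null-set arguments appear in~\cite{traore}.
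\end{remark}

\section{Convergence analysis}\label{sec4}

Throughout this section, $f$ is coercive and piecewise affine, and $\{z_k\}$ satisfies \eqref{eq:steps} and \eqref{eq:sgd}. We quote one result from probability.

\begin{lemma}[Martingale convergence~{\cite[Section~12.1]{williams}}]\label{lem:doob}
A real martingale $(M_k)$ with $\sup_k\E M_k^2<\infty$ converges almost surely to a finite limit.
\end{lemma}

The partial sums of $\sum_k\alpha_k\xi_k$ form a martingale with second moments at most $\sigma^2\sum_k\alpha_k^2$. By Lemma~\ref{lem:doob}, applied to each coordinate, the series converges almost surely. Fix a sample path on which it converges; the rest of the argument is deterministic. The points $u_k:=z_k-\sum_{j\ge k}\alpha_j\xi_j$ satisfy
\begin{equation}\label{eq:u}
u_{k+1}=u_k-\alpha_kg_k,\qquad u_k-z_k\to0 .
\end{equation}
Since $\|g_k\|\le G$ and $\alpha_k\to0$, the steps $u_{k+1}-u_k$ tend to zero. In particular, the midpoints $m_k:=(u_k+u_{k+1})/2$ satisfy $m_k-z_k\to0$. For every $p\in\R^d$, expanding the squares gives
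\begin{equation}\label{eq:square}
\|u_{k+1}-p\|^2-\|u_k-p\|^2=-2\alpha_k\langle g_k,m_k-p\rangle .
\end{equation}

\begin{theorem}[Boundedness]\label{thm:bounded}
The sequences $\{u_k\}$ and $\{z_k\}$ are almost surely bounded.
\end{theorem}

\begin{proof}
For $i\in I(z_k)$ we have $\langle a_i,z_k\rangle=f(z_k)-b_i$. By Lemma~\ref{lem:pa}(i), it follows that
\[
\langle g_k,m_k\rangle\ge f(z_k)-C,\qquad C:=\max_i b_i+G\sup_j\|m_j-z_j\| .
\]
As $f$ is coercive and $u_k-z_k$ is bounded, there is an $R$ such that $f(z_k)\ge C$ whenever $\|u_k\|\ge R$. For such $k$, \eqref{eq:square} with $p=0$ gives $\|u_{k+1}\|\le\|u_k\|$. For all other $k$, we have $\|u_{k+1}\|\le R+G\sup_j\alpha_j$. By induction $\{u_k\}$ is bounded, and so is $\{z_k\}$.
\end{proof}

We now turn to the main result.

\begin{theorem}[Convergence to a Clarke-stationary point]\label{thm:main}
Let $f$ be a coercive piecewise-affine function, such as the placement objective \eqref{eq:model} with any positive penalty parameters, and let $\{z_k\}$ satisfy \eqref{eq:steps} and \eqref{eq:sgd}. Then, almost surely, $z_k$ converges to a point of $S$. In particular, $\dist(z_k,S)\to0$ almost surely.
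\end{theorem}

\begin{proof}
By Theorem~\ref{thm:bounded}, the set $\Omega$ of cluster points of $\{u_k\}$ is nonempty and compact. \emph{Among the minimizers of $f$ on $\Omega$, choose a point $p$ with the fewest active pieces.} In steps (i)--(iii), we assume that $u_k\not\to p$ and derive a contradiction.

\smallskip
(i) \emph{The exit point.} Choose $r>0$ so small that $\|u_k-p\|\ge r$ for infinitely many $k$, and that $I(z)\subset I(p)$ whenever $\|z-p\|\le2r$. Take indices $s_j\to\infty$ with $u_{s_j}\to p$ and $\|u_{s_j}-p\|<r$. Let $t_j\ge s_j$ be the first index with $\|u_{t_j+1}-p\|\ge r$, so that
\begin{equation}\label{eq:exit}
\|u_k-p\|<r\le\|u_{t_j+1}-p\|\qquad\text{for } s_j\le k\le t_j .
\end{equation}
Passing to a subsequence, we may assume that $u_{t_j}\to q\in\Omega$. Since the steps tend to zero, $\|q-p\|=r$. Hence $I(q)\subset I(p)$, and \eqref{eq:exact} holds.

\smallskip
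(ii) \emph{The exit point has the same value and the same active pieces as $p$.} Step $t_j$ increases the distance to $p$, so $\langle g_{t_j},m_{t_j}-p\rangle<0$ by \eqref{eq:square}. Both $z_{t_j}$ and $m_{t_j}$ tend to $q$. For large $j$, Lemma~\ref{lem:pa}(ii) gives $g_{t_j}\in\partial f(q)$, and therefore
\[
f(q)-f(p)=\langle g_{t_j},q-p\rangle\le\langle g_{t_j},q-m_{t_j}\rangle\longrightarrow0 .
\]
Thus $f(q)\le f(p)$. Since $q\in\Omega$ and $I(q)\subset I(p)$, the choice of $p$ forces $f(q)=f(p)$ and $I(q)=I(p)$.

\smallskip
(iii) \emph{The exit point cannot be reached.} By (ii), $\partial f(q)=\partial f(p)$, and \eqref{eq:exact} says that $q-p$ is orthogonal to this set. For large $j$ and all $s_j\le k\le t_j$, \eqref{eq:u} and \eqref{eq:exit} give $\|z_k-p\|\le2r$, so $g_k\in\partial f(p)$. Consequently,
\[
\langle u_{t_j}-u_{s_j},q-p\rangle=-\sum_{k=s_j}^{t_j-1}\alpha_k\langle g_k,q-p\rangle=0 .
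\]
The left side tends to $\|q-p\|^2=r^2>0$, a contradiction. Hence $u_k\to p$, and so $z_k\to p$.

\smallskip
(iv) \emph{The limit is stationary.} By Lemma~\ref{lem:pa}(ii), there is a $K$ such that $g_k\in\partial f(p)$ for all $k\ge K$. The closed convex set $\partial f(p)$ therefore contains the averages
\[
\frac{\sum_{k=K}^{l}\alpha_kg_k}{\sum_{k=K}^{l}\alpha_k}=\frac{u_K-u_{l+1}}{\sum_{k=K}^{l}\alpha_k},\qquad l\ge K .
\]
These tend to zero because $\sum_k\alpha_k=\infty$. Hence $0\in\partial f(p)$.
\end{proof}

\begin{remark}
Square summability was used only to ensure that $\alpha_k\to0$ and that $\sum_k\alpha_k\xi_k$ converges, and coercivity was used only for boundedness. Taking $\xi_k=0$, we see that every bounded subgradient sequence of a piecewise-affine function converges to a Clarke-stationary point, for any positive stepsizes with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.
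\end{remark}

\begin{remark}
The condition $\mu>L$ of~\cite{ydy} serves to locate the limit. Suppose that it holds, and that $w_i\le W$ and $h_i\le H$ for all $i$. If a coordinate of $p$ violated its boundary constraint, the corresponding partial derivative of $f_b$ would be constant near $p$, with absolute value at least $\mu$. That component of every gradient of $f$ near $p$ would then have a fixed sign and absolute value at least $\mu-L$, contradicting $0\in\partial f(p)$. Thus all cells lie in the placement region in the limit, which recovers~\cite[Theorem~3(iii)]{ydy} under this condition.
\end{remark}

\section{Conclusion}\label{sec5}

We have proved the convergence theorem of Yue, Dai, and Yu by examining one extremal cluster point. After a single application of the martingale convergence theorem, the proof uses only compactness and the identities \eqref{eq:exact} and \eqref{eq:square}. It shows that the iterates settle at one stationary placement for all positive penalty parameters. The argument depends on the exactness of \eqref{eq:exact}, so it does not replace the general theories for functions with nonlinear pieces, and it gives no rate of convergence.

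\end{document}
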